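\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}

\title{Weakly Auditing Statistical Parity:\\
A Short Proof of the Sample Complexity Bounds}
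\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an audited model is about to be replaced, one would like its successor to
show the same disparity between protected groups. Weak auditing is the task of
selecting such a successor from a prescribed class $\cF$, using samples
labeled by the old model. The main theorem of Ajarra and Basu states that this
takes $\Omega(\SP(\cF)/\epsilon^2)$ samples, where $\SP$ is their statistical
parity dimension, and that empirical property optimization nearly attains this
rate.

We give a short, self-contained proof with explicit constants, after
correcting two definitions under which the statement cannot hold as printed.
The upper bound is \textit{one exponential moment per group}. The lower bound
is \textit{the Cauchy--Schwarz inequality applied to a perturbed uniform
distribution}. It holds for every class, with an absolute constant, once
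$\epsilon\le\min\{1/4,1/\SP(\cF)\}$. A restriction of this kind is necessary:
read uniformly in $\cF$ and $\epsilon$, the lower bound is false.
\end{abstract}

\tableofcontents

\section{Introduction}

Deployed classifiers are retrained and redesigned, so a fairness report may
soon describe a model that is no longer in use. \citet{AB26} propose to make
the replacement part of the audit. The owner announces a \emph{strategic
class} $\cF$ of acceptable successors. The auditor observes the current model
on random inputs and must choose a member of $\cF$ whose statistical parity is
nearly as close as possible to the current one. Their main result (Theorem~4
there) bounds the number of samples from below by
$\Omega(\SP(\cF)/\epsilon^2)$, and from above by a constant multiple of
\begin{equation}\label{eq:M}
M\triangleq\frac{32}{\alpha(1-\alpha)\epsilon^2}
\max\Big\{\log\frac2\delta,\;2\,\SP(\cF)\log\frac{32e}{\epsilon^2}\Big\}.
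\end{equation}
Here $\epsilon$ is the accuracy, $\delta$ the failure probability, and
$\alpha$ the share of the sample taken from the first group. Their argument
handles the two groups jointly throughout. This leads to our first question:

\begin{center}
\textbf{Q1:} \textit{Can both bounds be proved by looking at one protected
group at a time?}
\end{center}

The auditor only has to match one number, and a larger class offers more ways
of matching it. It is therefore not evident that every class of large
dimension should be hard:

\begin{center}
\textbf{Q2:} \textit{For which accuracies $\epsilon$ does the lower bound hold
for every strategic class?}
\end{center}

\subsection{Related Work: Auditing and Minimax Bounds}

Two bodies of work are relevant. The first concerns \textit{auditing}.
\citet{YZ22} study audits that remain valid when the owner changes the model,
and \citet{G24} relate the difficulty of such audits to model capacity.
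\citet{AB26b} treat a different, interactive problem with comparison queries.
The only earlier argument we know for the theorem considered here is in
Appendix~E of \citet{AB26}. For the upper bound, it uses two symmetrization
lemmas, a product permutation group, a two-group growth function, and the
inversion of an inequality $x\ge a\log x+b$. For the lower bound, it counts
disagreements on cross-group pairs. It concludes with a bound of order
$\min(d_0,d_1)/\epsilon$, where $d_0,d_1$ are the sizes of the two parts of a
shattered set, and so does not reach the rate $1/\epsilon^2$.

The second concerns \textit{statistical learning}, and supplies our tools. The
upper bound is the argument of \citet{VC71}, with symmetrization done by
Jensen's inequality \citep[see][]{DL01,P03}. We claim no novelty for it. Hard
distributions indexed by a hypercube go back to \citet{A83} and are standard
in agnostic learning \citep[Chapter~5]{AB99}. The paired form that we use also
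appears in \citet{P08}. Our Cauchy--Schwarz step is an elementary $\chi^2$
form of Fano's inequality \citep{CGZ16,GMS20}. Finally, \citet{BD17} study the
related problem of finding a set of nearly maximal probability, which can be
easy for classes of infinite VC dimension. Our counterexample combines their
use of initial segments with the separation of heavy and light items familiar
from subset-sum approximation \citep{IK75}.

\subsection{Contributions}

\noindent 1. \textbf{A direct upper bound.} We treat the black box's label as
one more function in the class and control each group separately. The sample
size is then read off from a single tail bound.

\smallskip
\noindent 2. \textbf{A direct lower bound with rate $1/\epsilon^2$.} We
collapse one group to a point and put a nearly uniform distribution on $2k$
shattered points of the other. The black box has parity slightly above $1/2$.
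To match it, the auditor must select exactly $k$ points, and most of them must
be the heavier ones. Together with the first item, this answers \textbf{Q1}.

\smallskip
\noindent 3. \textbf{The range of validity.} Our lower bound has order
$\min\{\VC(\cF),1/\epsilon\}/\epsilon^2$. The class of all classifiers shows
that the minimum cannot be removed, which answers \textbf{Q2}.

\section{Preliminaries}

The input space $\cX$ is the disjoint union of two nonempty protected groups
$\cX_0$ and $\cX_1$. A strategic class is a nonempty set
$\cF\subseteq\{0,1\}^{\cX}$, and we identify a classifier with its positive
set. The class \emph{shatters} $S\subseteq\cX$ if it realizes all labelings of
$S$. Its dimension $\VC(\cF)$ is the supremum of the sizes of finite shattered
sets. The inputs and the answers of the black box, which may be randomized,
follow an arbitrary distribution $\cD$ on $\cX\times\{0,1\}$. We write $\cD_a$
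for its conditional distribution on group $a$. Logarithms are natural unless a
base is shown. As in \citet{AB26}, suprema over $\cF$ are assumed measurable.

\begin{definition}[Statistical parity]
For $g:\cX\times\{0,1\}\to\{0,1\}$, let
$\mu(g)\triangleq|\E_{\cD_0}g-\E_{\cD_1}g|$. The parity $\mu(f)$ of a
classifier corresponds to $g(x,y)=f(x)$. The parity $\mu^*$ of the black box
corresponds to $g(x,y)=y$.
\end{definition}

\paragraph{Sampling.} As in the theorem of \citet{AB26}, the auditor receives
$m_0=\alpha m$ samples from $\cD_0$ and $m_1=(1-\alpha)m$ samples from
$\cD_1$, all independent. Replacing expectations by sample means defines
$\hat\mu(f)$ and $\hat\mu^*$.

\section{Weak Auditing}\label{sec:weak}

The mismatch of a classifier, its empirical version, and the best available
mismatch are
\[
R(f)\triangleq|\mu(f)-\mu^*|,\qquad
\hat R(f)\triangleq|\hat\mu(f)-\hat\mu^*|,\qquad
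\opt\triangleq\inf_{f\in\cF}R(f).
\]

\begin{definition}[Weak auditor]\label{def:weak}
An $(\epsilon,\delta)$-weak auditor for $\cF$ is a possibly randomized
algorithm whose output $\hat f\in\cF$ satisfies
$\prob[R(\hat f)-\opt\ge\epsilon]\le\delta$ for every $\cD$. The least total
sample size of such an auditor is $m(\cF,\epsilon,\delta)$.
\end{definition}

\paragraph{A note on the audit risk.} \citet{AB26} display the risk as
$|\mu(\hat f)-\opt|$, which compares a parity with a difference of parities.
No upper bound is possible for that expression. Take one point in each group,
all four classifiers, and $\mu^*=1/2$. Then $\opt=1/2$ and every $f$ has
$|\mu(f)-\opt|=1/2$. We use the excess mismatch $R(\hat f)-\opt$, which
expresses the goal described in their text.

\begin{algorithm}[H]
\caption{Empirical Property Optimization (EPO) for statistical parity
\citep{AB26}}\label{algo}
\begin{algorithmic}[1]
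\Require Labeled samples from both groups, strategic class $\cF$
\State Choose any $\hat f\in\cF$ minimizing $\hat R$
\Comment{$\hat R$ takes finitely many values}
\State \Return $\hat f$ and $\hat\mu(\hat f)$
\end{algorithmic}
\end{algorithm}

\section{Auditing Statistical Parity}

\subsection{Bounds for Every Strategic Class}

We first state the bounds in terms of the VC dimension and then translate
them.

\begin{theorem}[Sample complexity of weak auditing]\label{thm:main}
Let $\cF$ be a strategic class and $d=\VC(\cF)$.
\begin{itemize}
\item[(i)] \textbf{Upper bound.} For $d<\infty$ and $\epsilon,\delta\in(0,1)$,
Algorithm~\ref{algo} is an $(\epsilon,\delta)$-weak auditor whenever
\begin{equation}\label{eq:upper}
\min(m_0,m_1)\ge\frac{256}{\epsilon^2}
\Big(d\log\frac{512}{\epsilon^2}+\log\frac8\delta\Big).
\end{equation}
On the same event of probability at least $1-\delta$, its estimate satisfies
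$|\hat\mu(\hat f)-\mu(\hat f)|<\epsilon/4$.
\item[(ii)] \textbf{Lower bound.} For $2\le d\le\infty$ and
$\epsilon,\delta\in(0,1/4]$,
\[
m(\cF,\epsilon,\delta)\ge c\,\frac{\min\{d,1/\epsilon\}}{\epsilon^2},
\qquad c\triangleq\frac1{19200}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition $d\ge2$ is needed,
because the class of the two constant classifiers can be audited without data.

The SP dimension is computed in Example~2 of \citet{AB26} as follows.

\begin{definition}[SP dimension]\label{def:sp}
Let $S=S_0\cup S_1$ be a shattered set of size $\VC(\cF)<\infty$, with
$\emptyset\ne S_a\subseteq\cX_a$ for $a=0,1$. Then
\[
\SP(\cF)\triangleq\log_2\big(2^{|S|}+|S|-2^{|S_0|}-2^{|S_1|}\big),
\]
where we take the largest value if there are several such sets.
\end{definition}

\begin{corollary}[The bounds of Ajarra and Basu]\label{cor:sp}
Let $\SP(\cF)$ be as in Definition~\ref{def:sp} and $M$ as in \eqref{eq:M}.
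For all $\epsilon,\delta,\alpha\in(0,1)$, Algorithm~\ref{algo} is an
$(\epsilon,\delta)$-weak auditor when $m\ge40M$. For $\delta\le1/4$ and
$\epsilon\le\min\{1/4,1/\SP(\cF)\}$, we have
$m(\cF,\epsilon,\delta)\ge c\,\SP(\cF)/\epsilon^2$.
\end{corollary}

\begin{proof}
Both parts of $S$ are nonempty, so $d\ge2$ and
$d\le2^{|S_0|}+2^{|S_1|}\le2^{d-1}+2$. Hence
\[
d/2\le d-1\le\SP(\cF)\le d .
\]
The lower bound now follows from Theorem~\ref{thm:main}(ii). The condition
$m\ge40M$ implies \eqref{eq:upper}, since $\min(m_0,m_1)\ge\alpha(1-\alpha)m$,
$\log(512/\epsilon^2)\le2\log(32e/\epsilon^2)$, and
$\log(8/\delta)\le3\log(2/\delta)$.
\end{proof}

\paragraph{A note on the SP dimension.} Taken literally, the display in
Definition~5 of \citet{AB26} maximizes the logarithm of the number of traces
over all finite sets, and thus equals $\log_2|\cF|$. This contradicts their
Example~2 and their Proposition~6, which states $\SP(\cF)\le\VC(\cF)$. We
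therefore follow the example. With the literal formula, the upper bound still
follows from Theorem~\ref{thm:main}(i), since $d\le\log_2|\cF|$, but the lower
bound fails for every infinite class of finite VC dimension. Their example
also relies on the assertion, in the proof of their Lemma~3, that a largest
shattered set meets both groups. This is not so for a class that vanishes on
$\cX_1$. Theorem~\ref{thm:main} makes no such assumption and covers those
classes too.

\subsection{Limits of the Lower Bound}

Corollary~\ref{cor:sp} gives $\Omega(\SP(\cF)/\epsilon^2)$ for each class as
$\epsilon\to0$, with a constant independent of the class. When $\epsilon$ is
much larger than $1/\SP(\cF)$, the dimension no longer determines the sample
complexity.

\begin{proposition}[Hard and easy classes]\label{prop:limits}\leavevmode
\begin{itemize}
\item[(a)] For each integer $d\ge2$ there is a class with
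$d-1\le\SP(\cF)\le d$ and $m(\cF,\epsilon,\delta)\ge cd/\epsilon^2$ for all
$\epsilon,\delta\in(0,1/4]$.
\item[(b)] Let each group be a copy of $[N]$, or each a copy of $\N$, and let
$\cF=\{0,1\}^{\cX}$. For all $\epsilon,\delta\in(0,1)$, with an absolute
implied constant,
\[
m(\cF,\epsilon,\delta)=\cO\Big(\frac1{\epsilon^3}\log\frac2\epsilon
+\frac1{\epsilon^2}\log\frac2\delta\Big).
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. By (a), the lower bound holds for
all $\epsilon\le1/4$ in the worst case over classes. In (b) we have
$\SP(\cF)\ge2N-1$, while the sample size does not depend on $N$. So \emph{the
lower bound of \citet{AB26} is false if it is read uniformly in $\cF$ and
$\epsilon$}. The case of $\N$ gives a weakly auditable class of infinite VC
dimension, contrary to the ``only if'' part of their Corollary~5 and the
weak-auditing part of their Proposition~9.

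\section{Discussion and Future Work}

Both sample complexity bounds come from arguments about a single group.
Moreover, Theorem~\ref{thm:main}(ii) is, up to its constant, the best lower
bound in terms of $d$ and $\epsilon$ that holds for all classes. To see this,
recall that $\cO((d+\log(2/\delta))/\eta^2)$ samples estimate all the means of
a class of VC dimension $d$ within $\eta$, with probability $1-\delta$
\citep{T94,LLS01}. This deeper result, which we use nowhere else, removes the
factors logarithmic in $1/\epsilon$ from Theorem~\ref{thm:main}(i) and
Proposition~\ref{prop:limits}(b). The class of all classifiers therefore has
$m(\cF,\epsilon,1/4)=\Theta(\min\{d,1/\epsilon\}/\epsilon^2)$ for
$\epsilon\le1/4$. We leave open which features of a given class place it
between $1/\epsilon^3$ and $d/\epsilon^2$ when $\epsilon\gg1/d$.

\appendix

\section{Proofs of the Sample Complexity Bounds
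(Theorem~\ref{thm:main})}\label{app:main}

\subsection{Upper Bound: One Exponential Moment}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\cG$ consist of the functions $(x,y)\mapsto f(x)$ for $f\in\cF$, together
with $(x,y)\mapsto y$. Let $Z_a$ be the supremum over $g\in\cG$ of the
distance between the sample mean and the true mean of $g$ in group $a$. By the
triangle inequality, $|\hat\mu(g)-\mu(g)|\le Z_0+Z_1$ for all $g\in\cG$. Thus
$|\hat R-R|\le2(Z_0+Z_1)$ on $\cF$, and
\[
R(\hat f)\le\opt+4(Z_0+Z_1).
\]
It suffices to show that $\prob[Z_a\ge\eta]\le\delta/2$ for $\eta=\epsilon/8$.

Let $W_1,\dots,W_n$ be the $n=m_a$ samples of group $a$. Let $W'_1,\dots,W'_n$
be independent copies, and let $\sigma_1,\dots,\sigma_n$ be independent
uniform signs. Put $u=\eta^2/8$. By Sauer's lemma (Claim~\ref{claim:sauer}),
$\cG$ labels any $2n$ points in at most $\Pi\triangleq2u^{-d}e^{2un}$ ways,
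the factor $2$ allowing for the added function. We have
\[
\E e^{\eta nZ_a}
\le\E\max_{g\in\cG}\exp\Big(\eta\Big|\sum_{j=1}^n
\sigma_j\big(g(W_j)-g(W'_j)\big)\Big|\Big)
\le2\Pi(\cosh\eta)^n\le2\Pi e^{n\eta^2/2}.
\]
The first inequality is Jensen's inequality for the expectation over the
$W'_j$. The signs may be inserted because exchanging $W_j$ and $W'_j$ preserves
the joint law. For the second inequality, fix the $2n$ points, bound the
maximum by the sum over labelings, use $e^{|t|}\le e^t+e^{-t}$, and average
over the signs. Markov's inequality and \eqref{eq:upper} now give
\[
\prob[Z_a\ge\eta]\le2\Pi e^{-n\eta^2/2}
=4\Big(\frac{512}{\epsilon^2}\Big)^de^{-n\epsilon^2/256}\le\frac\delta2.
\qedhere
\]
\end{proof}

\subsection{Lower Bound: Finding the Heavier Half}\label{app:lower}

Put $\gamma=4\epsilon\le1$. For $k\ge1$ and $\theta\in\{\pm1\}^k$, define a
distribution on $T=[k]\times\{\pm1\}$ by
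\[
P_\theta(i,s)=\frac{1+\gamma\theta_is}{2k}.
\]

\begin{lemma}[$\chi^2$ form of Fano's inequality]\label{lem:cs}
Let $\emptyset\ne\Theta\subseteq\{\pm1\}^k$, and suppose that each possible
answer is correct for at most a fraction $p$ of the $\theta\in\Theta$. Suppose
that, for every $\theta\in\Theta$, a randomized algorithm given $m$
independent draws from $P_\theta$ is correct with probability at least $3/4$.
Then $m\gamma^2\ge\log\frac{9}{16p}$.
\end{lemma}

\begin{proof}
Let $Q$ be the law under which $\theta$ is uniform on $\Theta$ and the
algorithm is run on uniform draws $(i_j,s_j)$, independent of $\theta$. The
event $C$ that its answer is correct for $\theta$ has $Q(C)\le p$. Drawing
from $P_\theta$ instead amounts to reweighting $Q$ by
$L=\prod_{j=1}^m(1+\gamma\theta_{i_j}s_j)$. By Cauchy--Schwarz,
\[
(3/4)^2\le\big(\E_Q[L\mathbf 1_C]\big)^2\le Q(C)\,\E_QL^2
\le p(1+\gamma^2)^m\le p\,e^{m\gamma^2}.\qedhere
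\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix an $(\epsilon,\delta)$-weak auditor using $m$ samples, and call $f\in\cF$
\emph{correct} if $R(f)<\opt+\epsilon$. In both steps below, its input can be
simulated from $m$ draws of $P_\theta$ and private coins, so
Lemma~\ref{lem:cs} applies. Let $r=\min\{d,1/\epsilon\}$.

\medskip\noindent\textbf{Step 1: $m\gamma^2\ge r/80-3/2$.}
Let $k=\lfloor r/10\rfloor$. We may assume $k\ge1$, since otherwise the right
side is negative. As $d\ge4k$, one group, say $\cX_0$, contains a shattered
set of $2k$ points, which we identify with $T$. Fix $z\in\cX_1$ and let
$\cD_1$ be the point mass at $(z,0)$. Under $\cD_0$, draw $x\sim P_\theta$ and
an independent label $y$ of mean $(1+\gamma)/2$. Then
\[
\mu^*=\frac{1+\gamma}2,\qquad \mu(f)=P_\theta(A_f),\qquad
\text{where }A_f\triangleq\{x\in T:f(x)\ne f(z)\}.
\]
The heavier half $B_\theta\triangleq\{(i,\theta_i):i\in[k]\}$ has mass exactly
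$\mu^*$. Let $\Theta$ be the set of $\theta$ for which $B_\theta=A_f$ for some
$f\in\cF$, so that $\opt=0$ whenever $\theta\in\Theta$. For any $\theta$,
shattering provides an $f$ with $f\cap T=B_\theta$, and then $A_f$ is
$B_\theta$ or $B_{-\theta}$. Hence $|\Theta|\ge2^{k-1}$.

Now fix $f\in\cF$ and put $v_i=\sum_{s:(i,s)\in A_f}s\in\{-1,0,1\}$. Then
$P_\theta(A_f)=(|A_f|+\gamma\langle v,\theta\rangle)/(2k)$, and so
\[
R(f)=\Big|\frac{|A_f|-k}{2k}
-\gamma\,\frac{k-\langle v,\theta\rangle}{2k}\Big|.
\]
If $|A_f|\ne k$, then $R(f)\ge\frac1{2k}-\gamma\ge\epsilon$, because
$k\le1/(10\epsilon)$. If $|A_f|=k$, then $R(f)<\epsilon$ is equivalent to
$\langle v,\theta\rangle>k/2$. So $f$ can be correct for $\theta\in\Theta$
only if $\langle v,\theta\rangle>k/2$. For $\theta$ uniform on $\{\pm1\}^k$,
\[
\prob[\langle v,\theta\rangle>k/2]
\le e^{-k/4}\,\E e^{\langle v,\theta\rangle/2}
\le e^{-k/4}\big(\cosh\tfrac12\big)^k\le e^{-k/8}.
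\]
Lemma~\ref{lem:cs} with $p=2e^{-k/8}$ gives
\begin{equation}\label{eq:k}
m\gamma^2\ge k/8-\log(32/9),
\end{equation}
and the right side is at least $r/80-3/2$.

\medskip\noindent\textbf{Step 2: $m\gamma^2\ge1/9$.}
This step only serves to cover small $r$. Since $|\cF|\ge4$, two members of
$\cF$ are neither equal nor complementary. Their sum modulo $2$ is
nonconstant, so it takes different values at some $x\in\cX_0$ and some
$z\in\cX_1$. Hence $|f(x)-f(z)|$ takes both values $0$ and $1$ as $f$ ranges
over $\cF$.

Take $k=1$ and $\Theta=\{\pm1\}$. Let $\cD_1$ be the point mass at $(z,0)$,
and let $\cD_0$ be the law of $(x,\frac{1+s}2)$ for $(1,s)\sim P_\theta$. Then
$\mu^*=(1+\gamma\theta)/2$ and $\mu(f)=|f(x)-f(z)|$. The excess $R(f)-\opt$ is
$0$ if $\mu(f)=(1+\theta)/2$, and is $\gamma>\epsilon$ otherwise.
Lemma~\ref{lem:cs} with $p=1/2$ gives $m\gamma^2\ge\log(9/8)\ge1/9$.

\medskip
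Adding $14$ times Step~2 to Step~1 yields $15m\gamma^2\ge r/80$, that is,
$m\ge r/(19200\,\epsilon^2)$.
\end{proof}

\section{Proofs for Hard and Easy Classes
(Proposition~\ref{prop:limits})}\label{app:limits}

\subsection{A Class That Is Hard at Every Accuracy}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(a)]
Take $k=d-1$, $\cX_0=T$ and $\cX_1=\{z\}$. Let $\cF$ consist of the sets
$B_\theta$ and $B_\theta\cup\{z\}$ for $\theta\in\{\pm1\}^k$. This class has
$2^d$ members and shatters $\{(i,1):i\in[k]\}\cup\{z\}$. Therefore
$\VC(\cF)=d$ and $d-1\le\SP(\cF)\le d$.

Step~1 of Appendix~\ref{app:lower} used $k\le1/(10\epsilon)$ only to dispose of
the case $|A_f|\ne k$, which does not occur here. So \eqref{eq:k} holds with
$k=d-1$ for all $\epsilon\le1/4$, and $m\gamma^2\ge d/80-3/2$. Combining this
with Step~2 as before gives $m\ge cd/\epsilon^2$.
\end{proof}

\subsection{The Class of All Classifiers Is Weakly Auditable}

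\begin{proof}[Proof of Proposition~\ref{prop:limits}(b)]
Let $K=\lceil4/\epsilon\rceil$. Let $P$ be a distribution on $I=[N]$ or
$I=\N$, and let $A\subseteq I$. We first find a union of at most $K$ intervals
whose mass is within $1/K$ of $P(A)$. The set $H$ of points of mass greater
than $1/K$ has at most $K-1$ elements. For $j\ge0$, put
\[
U_j=(A\cap H)\cup\{x\in I\setminus H:x\le j\},
\]
with the convention that $I$ starts at $1$. Each $U_j$ differs from an initial
segment in at most $K-1$ points, so it is a union of at most $K$ intervals.
The sequence $P(U_j)$ starts at or below $P(A)$, increases in steps of at most
$1/K$, and has limit at least $P(A)$. Some term therefore lies within $1/K$ of
$P(A)$.

Let $\cF_K\subseteq\cF$ consist of the sets that meet each group in a union of
at most $K$ intervals. Applying the above in each group shows that, for every
$\cD$,
\[
\inf_{f\in\cF_K}R(f)\le\opt+2/K\le\opt+\epsilon/2 .
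\]
A union of $K$ intervals cannot give $2K+1$ ordered points the labels
$1,0,1,\dots,0,1$, so $\VC(\cF_K)\le4K$. Run Algorithm~\ref{algo} on $\cF_K$
with accuracy $\epsilon/2$ and $m_0=m_1$. By Theorem~\ref{thm:main}(i), this is
an $(\epsilon,\delta)$-weak auditor for $\cF$ with the stated sample size.
\end{proof}

\section{A Useful Technical Result}

For completeness we include the lemma of \citet{S72}, with the proof of
\citet{P85}.

\begin{claim}[Sauer's lemma]\label{claim:sauer}
For every $u\in(0,1]$, a class of VC dimension $d$ labels any $n$ points in at
most $u^{-d}e^{un}$ ways.
\end{claim}

\begin{proof}
We show by induction on $|\cH|$ that a nonempty family $\cH$ of subsets of
$[n]$ shatters at least $|\cH|$ sets. A family with one member shatters
$\emptyset$. Otherwise, choose a point $x$ lying in some but not all members,
and split $\cH$ into two parts according to membership of $x$. Neither part
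shatters a set containing $x$. A set shattered by either part is shattered by
$\cH$. If it is shattered by both, then $\cH$ also shatters its union with
$\{x\}$. The two counts therefore add, which completes the induction.

Shattered sets have size at most $d$, so the number of labelings is at most
\[
\sum_{j\le d}\binom nj\le u^{-d}(1+u)^n\le u^{-d}e^{un}.\qedhere
\]
\end{proof}

\end{document}
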